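# On the choice of the symbol clock for dc$^K$-balanced codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the redundancy of a $K$-th order spectral null (dc$^K$-balanced) block code can be lowered by sending its $n$ symbols at unevenly spaced instants, or with unequal amplitudes. We show that, for fixed $K\ge2$, the redundancy is always at least $\frac{K^2}{2}\log_2n-O(1)$. For equal amplitudes, and $n$ a sufficiently large multiple of $2^{\lfloor\log_2K\rfloor+1}$, we show that equidistant instants give strictly more codewords than any other choice. For $K=2$ and free amplitudes, we show that the largest number of codewords is asymptotic to $c_*2^n/n^2$, where $c_*$ is the maximum of an explicit totient sum. We have $c_*>2.438$, against $2.205\ldots$ for the usual code.

## I. Introduction

Spectral null codes remove low-frequency content from the signal in line transmission, recording, and visible light communications. A null of higher order gives stronger suppression near zero frequency, and costs more redundancy [1], [2]. Immink and Cai [3] estimated the spectrum of dc$^2$-balanced codes with the central limit theorem, and compared first- and second-order codes at equal redundancy. Their comparison rests on the number of dc$^2$-balanced words [4],
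$$N_{\mathrm{dc}^2}\sim\frac{4\sqrt3}{\pi}\,\frac{2^n}{n^2},\qquad 4\mid n. \tag{1}$$

This count presumes that symbol $i$ is sent at time $i$ with unit amplitude. For a first-order null the instants play no role. For a null of higher order they enter the balance equations, and a transmitter could use any timing pattern known to the receiver. Which pattern admits the most codewords?

Two effects compete. Suppose that we skip every third tick of the clock, so that all instants satisfy $t^2\equiv1\pmod3$. Part of the third balance equation then holds automatically, which triples the central limit estimate for a third-order null. The word also becomes longer, which multiplies the estimate by $(2/3)^3$. The net factor, $8/9$, is only just below one.

We show that, for every fixed order, equal amplitudes, and all large admissible lengths, the uniform clock is the unique optimum. For dc$^2$-balanced codes with unequal amplitudes it is not optimal. An asymptotically best choice places a pulse of amplitude $b$ at reduced fractions with denominator $b$, for finitely many values of $b$.

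Section II gives definitions and states the results. Section III counts codewords for arbitrary instants and amplitudes. Section IV treats equal amplitudes, and Section V treats dc$^2$-balanced codes with free amplitudes. Section VI compares the results with earlier work, and Section VII concludes.

## II. Background and statement of results

### A. Formats

Fix $K\ge2$, and put $k=K-1$ and $\kappa=K(K-1)/2$, so that $2\kappa+K=K^2$. A *format* of length $n$ consists of a *clock* $T=\{t_1<\dots<t_n\}\subset\mathbb R$ and amplitudes $a_1,\dots,a_n>0$. A word $x\in\{-1,1\}^n$ is sent as pulses of area $a_ix_i$ at the instants $t_i$.

If words are drawn independently from a codebook that is closed under inversion, the spectrum is proportional to the codebook average of $|\sum_i a_ix_ie^{-\mathrm j\omega t_i}|^2$. It is $O(\omega^{2K})$ at zero frequency if and only if every codeword is *dc$^K$-balanced*, that is,
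$$\sum_{i=1}^na_ix_it_i^{\,l}=0,\qquad 0\le l\le k. \tag{2}$$
Let $N_K(T,a)$ be the number of solutions of (2). We write $N_K(T)$ if the amplitudes are equal, and $N_K(n)$ if also $t_i=i$. An affine change of time does not alter these numbers. We call $n$ *admissible* if $2^{\lfloor\log_2K\rfloor+1}$ divides $n$. For other lengths $N_K(n)=0$ [2].

**Theorem 1.** *There is a constant $C_K$ such that every format satisfies $N_K(T,a)\le C_K2^nn^{-K^2/2}$.*

**Theorem 2.** *There is an $n_0(K)$ such that, for admissible $n\ge n_0(K)$, every clock with $n$ instants satisfies $N_K(T)\le N_K(n)$. Equality holds if and only if the instants are equidistant.*

Let $\varphi$ denote Euler's function, and define
$$\Psi(R)=\frac1R\sum_{1\le b<R}\frac{\varphi(b)}b\Big(1-\frac{b^2}{R^2}\Big)^{3/2},\qquad c_*=\frac{64}{3\pi}\max_{R>0}\Psi(R).$$

**Theorem 3.** *As $n\to\infty$, the maximum of $N_2(T,a)$ over all formats of length $n$ is $(c_*+o(1))2^n/n^2$. It is attained asymptotically with a number of amplitude levels that does not depend on $n$. Moreover, $c_*>2.438$.*

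### B. Notation

Put $\gamma(t)=\big(\binom t0,\dots,\binom tk\big)$. Then (2) reads $\sum x_iv_i=0$, where $v_i=a_i\gamma(t_i)$. For a family $V=(v_1,\dots,v_n)$ in $\mathbb R^K$, let
$$p(V)=\max_z\Pr\Big(\sum y_iv_i=z\Big),$$
where the $y_i\in\{0,1\}$ are independent fair bits. Thus $N_K(T,a)\le2^np(V)$. The number $p(V)$ is invariant under invertible linear maps, and it does not decrease when vectors are deleted. We also define
$$G(V)=\sum v_iv_i^{\mathsf T},\qquad D(V)=\det G(V),\qquad g(V)=(2/\pi)^{K/2}D(V)^{-1/2}.$$
The last quantity is the central limit estimate of $p(V)$ for the lattice $\mathbb Z^K$.

A *box* of rank $r$ is a set $B=\mathbb Z^r\cap\prod_j[-N_j,N_j]$ with positive integers $N_j$. The distance from $u$ to the nearest integer is $\|u\|$. The positive constants $c,C$ may change from line to line, and depend only on $K$ and on parameters that are held fixed. The length $n$ is always large in terms of these. We write $\varepsilon_n$ for a term $O(e^{-c\sqrt n})$.

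### C. Results used from the literature

**(F1)** *Inverse Littlewood–Offord theorem* [5, Thms. 2.1 and 2.4]. Fix $A>0$ and $0<\delta<1$. Suppose $p(V)\ge n^{-A}$. Then there are a box $B$ of rank $r\le C$ and a linear map $F:\mathbb R^r\to\mathbb R^K$ such that $F(B)$ contains all but $\delta n$ members of $V$, and $|B|\le Cp(V)^{-1}n^{-r/2}$.

**(F2)** *Small real solutions* [6, Thm. 4]. Consider $O(n)$ polynomial equations and weak inequalities of bounded degree, in a bounded number of unknowns, with integer coefficients of size $n^{O(1)}$. If there is a real solution, there is one of norm $n^{O(1)}$.

**(F3)** *Decoupling* [7], [8, Thm. 1.2 and Lemma 3.6]. Let $J$ range over the dyadic subintervals of $[0,1)$ of length $\sigma$. Let $f_J$ have its frequencies within $C\sigma^k$ of the arc $\{(t,\dots,t^k):t\in J\}$. Then, for every $\eta>0$,
$$\Big\|\sum_Jf_J\Big\|_{2\kappa}^2\le C_\eta\sigma^{-\eta}\sum_J\|f_J\|_{2\kappa}^2.$$
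We use this for finite exponential sums, with norms defined by mean values over $\mathbb R^k$. That case follows on multiplying by a widening bump function with compact Fourier support.

**(F4)** *Yomdin–Gromov parametrization* [9]. A semialgebraic subset of $[-1,1]^k$ of dimension at most one and of bounded complexity is covered by a bounded number of maps $(0,1)\to[-1,1]^k$ whose derivatives up to order $k$ are bounded by one.

**(F5)** *Recurrent polynomials* [10, Lemma 4.5]. Fix $d\ge1$ and $0<\alpha<1/2$. Let $N$ be large and $0<\epsilon\le\alpha/4$. Suppose that $\|\sum_{j\le d}\theta_j\binom tj\|\le\epsilon$ for at least $\alpha N$ integers $t\in[1,N]$. Then some integer $1\le q\le C$ satisfies $\|q\theta_j\|\le C\epsilon N^{-j}$ for $1\le j\le d$.

## III. Counting codewords for an arbitrary format

### A. Reduction to a lattice

**Lemma 1.** *Fix $\beta>0$ and $0<\delta\le1/2$. Let $V$ be the family of a format, with $p(V)\ge\beta n^{-K^2/2}$. Then in (F1) we have $r=K$, and $F$ is invertible. In particular,*
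$$|B|\le Cp(V)^{-1}n^{-K/2}\le Cn^\kappa.$$

*Proof.* Any $K$ members of $V$ are independent, so $F$ is onto and $r\ge K$. By (F1), $|B|\le Cn^{\kappa+(K-r)/2}$. It therefore suffices to show that $|B|\ge n^{\kappa-1/4}$.

Discard the exceptional members, and use the coordinates $v_i=a_i(1,t_i,\dots,t_i^k)$. Write $v_i=F\lambda_i$ with $\lambda_i\in B$. Let $F_0,\dots,F_k$ be the rows of $F$. For sufficiently large $y$ we have
$$(F_0\lambda_i)(F_{l+1}\lambda_i)=(F_1\lambda_i)(F_l\lambda_i),\qquad 1\le l<k,$$
$$y\ge0,\qquad yF_0\lambda_i\ge1,\qquad y\big[(F_0\lambda_i)(F_1\lambda_{i+1})-(F_0\lambda_{i+1})(F_1\lambda_i)\big]\ge1.$$
Regard this as a system in $y$ and the entries of $F$. By (F2) it has a solution of norm $n^{O(1)}$. That solution defines a new format, with the same $\lambda_i$, whose amplitudes and gaps lie between $n^{-C}$ and $n^C$. We work with the new format. After an affine change of time, its instants lie in $[0,1)$ and are at least $n^{-C_0}$ apart.

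Fix a small $\eta>0$, and take a power of two $\sigma\in(n^{-\eta}/2,n^{-\eta}]$. By the pigeonhole principle there is a set $A$ of at least $cn\sigma^k/\log n$ indices whose amplitudes, after a common scaling, lie in $[1,1+\sigma^k]$. For a dyadic interval $I$ put
$$f_I(\xi)=\sum_{i\in A,\ t_i\in I}e^{2\pi\mathrm j\,\xi\cdot v_i},\qquad\xi\in\mathbb R^K.$$
The mean value $\|f_I\|_{2\kappa}^{2\kappa}$ counts the pairs of $\kappa$-tuples of these vectors that have equal sums. We claim that
$$\|f_I\|_{2\kappa}^2\le C_\eta\sigma^{-\eta}\sum_{J\subset I,\ |J|=\sigma|I|}\|f_J\|_{2\kappa}^2. \tag{3}$$
An affine change of time preserves both the counts and the amplitudes, so we may take $I=[0,1)$. Fix the first coordinate of $\xi$. The remaining frequencies $a_i(t_i,\dots,t_i^k)$ satisfy the hypothesis of (F3). Averaging over the first coordinate, with Minkowski's inequality, gives (3).

We iterate (3), as in the cone argument of Pramanik and Seeger [11]. After $\lceil C_0/\eta\rceil$ steps each interval holds at most one instant. Hence
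$$\|f_{[0,1)}\|_{2\kappa}^2\le Cn^{(C_0+1)\eta}|A|.$$
By the Cauchy–Schwarz inequality, the $\kappa$-fold sums take at least $c|A|^\kappa n^{-\kappa(C_0+1)\eta}$ values. They take at most $\kappa^r|B|$ values, since they lie in $F(B+\dots+B)$. As $C_0$ does not depend on $\eta$, a small $\eta$ gives $|B|\ge n^{\kappa-1/4}$. ∎

### B. Proof of Theorem 1

We use a determinant argument in the manner of Bombieri and Pila [12]. We may assume that $n$ is large and $p(V)\ge n^{-K^2/2}$. Apply Lemma 1 with $\delta=1/2$.

Divide the $j$-th coordinate of each $F^{-1}v_i\in B$ by $N_j$. We obtain at least $n/2$ vectors in $[-1,1]^K$, any $K$ of which have a determinant of modulus at least $1/|B|$. Next divide each vector by its coordinate of largest modulus. This does not decrease the moduli of the determinants.

At least $n/(2K)$ of the vectors now have the same coordinate equal to one. They lie on a rational curve of degree at most $k$, inside the cube. By (F4), some $K$ of them are $\psi(s_1),\dots,\psi(s_K)$, where $|s_i-s_j|\le C/n$ and $\psi$ has bounded derivatives up to order $k$. Their determinant is $\prod_{i<j}(s_j-s_i)$ times a determinant of divided differences of $\psi$, so it is $O(n^{-\kappa})$.

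Thus $|B|\ge cn^\kappa$, and Lemma 1 gives $p(V)\le Cn^{-\kappa-K/2}=Cn^{-K^2/2}$. ∎

### C. Accuracy of the central limit estimate

Let $M\ge2$ be an integer. We call a spanning family $V$ of $n$ vectors in $\mathbb Z^K$ *$M$-regular* if it has the following property. Whenever $0<\epsilon\le1/M$ and $\|\theta\cdot v\|\le\epsilon$ for at least half of the members $v$, there is a $\theta'\in M^{-1}\mathbb Z^K$ with $|(\theta-\theta')\cdot v|\le M\epsilon$ for all members.

**Lemma 2.** *For fixed $L\ge1$ there is an $M$ such that the following families are $M$-regular:*

(a) *$\gamma(T)$, where $T$ is a set of $n$ integers of diameter at most $Ln$;*

(b) *any $n$ pairwise independent vectors in a box $B\subset\mathbb Z^2$ with $|B|\le Ln$.*

*Proof.* Call a member *good* if $\|\theta\cdot v\|\le\epsilon$.

(a) An integer translation of $T$ acts unimodularly on $\gamma$, so we may take $T\subset[1,Ln+1]$. By (F5), $\|q\theta_j\|\le C\epsilon n^{-j}$ for $j\ge1$. Any one good member then gives $\|q\theta_0\|\le C\epsilon$. Let $\theta'$ be the point of $q^{-1}\mathbb Z^K$ nearest to $\theta$, and let $M$ be a large common multiple of the possible values of $q$.

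(b) Let $N_1\ge N_2$, so that $N_1\ge c\sqrt n$. The good members fill a fraction at least $1/(2L)$ of some row and of some column of $B$. By (F5) with $d=1$, we have $\|q\theta_1\|\le C\epsilon/N_1$. If $N_2$ is large enough for (F5), then likewise $\|q'\theta_2\|\le C\epsilon/N_2$ with $1\le q'\le C$. Otherwise $N_2$ is bounded, and a good member with second coordinate $b\ne0$ gives the same bound with $q'=q|b|$. Conclude as in (a). ∎

Let $w(u)=\cos\pi u$ for $|u|\le1/2$, and $w(u)=0$ elsewhere. Let $w_0(u)=e^{-\pi^2u^2/2}$. Then
$$0\le w_0-w\le Cu^4,\qquad |w_0'-w'|\le C|u|^3\quad(|u|\ne\tfrac12). \tag{4}$$
Define
$$W_V(\theta)=\prod_{v\in V}w(\theta\cdot v),\qquad\Phi(V)=\int_{\mathbb R^K}W_V(\theta)\,d\theta.$$
Replacing $w$ by $w_0$ turns $\Phi(V)$ into $g(V)$. Hence $\Phi(V)\le g(V)$.

For an $M$-regular family, call a residue class modulo $M\mathbb Z^K$ *popular* if it contains at least $\sqrt n$ members. Let $V'$ consist of the members in popular classes, so that $|V'|\ge n-M^K\sqrt n$. The *popular lattice* $\Lambda$ is generated by $V'$ and $M\mathbb Z^K$.

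**Lemma 3.** *Let $V$ be $M$-regular, with $M$ fixed.*

(a) *$\Phi(V)=(1+O(1/n))\,g(V)$.*

(b) *$p(V')\le\det\Lambda\cdot g(V')+\varepsilon_n$.*

(c) *Suppose $\Lambda=\mathbb Z^K$. Then, uniformly over further families $U$ in $\mathbb Z^K$,*
$$p(V\cup U)\le\int W_V(\theta)\prod_{u\in U}|\cos\pi\theta\cdot u|\,d\theta+\varepsilon_n.$$
*If also $\sum v_i\in2\mathbb Z^K$, then $\sum x_iv_i=0$ has $2^n(\Phi(V)+\varepsilon_n)$ solutions.*

*Proof.* (a) Put $|\theta|_V^2=\sum(\theta\cdot v)^2$. At least half of the members satisfy $|\theta\cdot v|\le\sqrt{2/n}\,|\theta|_V$. For very small $\theta$, the point $\theta'$ given by regularity must be zero. By homogeneity, $|\theta\cdot v|\le Cn^{-1/2}|\theta|_V$ for all $\theta$ and all members. Exchanging the factors one at a time, and using (4), we get
$$0\le\prod_v w_0(\theta\cdot v)-W_V(\theta)\le Cn^{-1}|\theta|_V^4e^{-|\theta|_V^2}.$$
Integration gives (a).

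(b) By Fourier inversion,
$$p(V')\le\int_{[0,1]^K}\prod_{v\in V'}|\cos\pi\theta\cdot v|\,d\theta.$$
Take $\epsilon=1/(2M^2)$. If fewer than half of the members of $V$ have $\|\theta\cdot v\|\le\epsilon$, the integrand is at most $e^{-cn}$. Otherwise regularity gives a $\theta'$ with $|(\theta-\theta')\cdot v|\le1/(2M)$ for all $v\in V$.

If $\theta'\cdot v\notin\mathbb Z$ for some $v\in V'$, then $\|\theta\cdot v\|\ge1/(2M)$ for all members in a popular class, and the integrand is $\varepsilon_n$. In the remaining case $\theta'$ lies in the dual lattice $\Lambda^*$, and the integrand equals $W_{V'}(\theta-\theta')$. Since $\Lambda^*/\mathbb Z^K$ has $\det\Lambda$ elements, (b) follows.

(c) Let $\Omega=\{\theta:|\theta\cdot v|<1/2\text{ for all }v\in V\}$. Its integer translates are disjoint. By the proof of (b), the product of cosines over $V$ is $\varepsilon_n$ outside these translates. On $\Omega$ it equals $W_V$. Both claims now follow by Fourier inversion. For the second, note that $\prod_v\cos\pi\theta\cdot v$ is $\mathbb Z^K$-periodic when $\sum v_i\in2\mathbb Z^K$, and that its mean is the proportion of solutions. ∎

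## IV. Equal amplitudes

We write $p(T)$, $D(T)$, $g(T)$ and $\Phi(T)$ for the family $\gamma(T)$, and $D_n$, $g_n$, $\Phi_n$ when $T$ consists of $n$ consecutive integers. For $I=\{s_0<\dots<s_k\}$ put
$$\Delta(I)=\det(\gamma(s_0),\dots,\gamma(s_k))=\prod_{i<j}\frac{s_j-s_i}{j-i}.$$
By the Cauchy–Binet formula,
$$D(T)=\sum_{I\subset T,\ |I|=K}\Delta(I)^2. \tag{5}$$
Thus $D_n$ is a polynomial in $n$ of degree $K^2$, and $D(T)\ge D_n$ for every set $T$ of $n$ integers. The vectors of $K$ consecutive integers form a basis of $\mathbb Z^K$. The change of time $t\mapsto\alpha t+\beta$ acts on $\gamma$ by a linear map of determinant $\alpha^\kappa$.

### A. Clocks that lie in a lattice

**Lemma 4.** *Fix $L$, and let $m=|T|$ be large. Suppose that $\gamma(T)$ lies in a lattice $\Lambda\subset\mathbb R^K$, and that $\Delta(I)\le Lm^\kappa\det\Lambda$ for all $K$-subsets $I$. Then some affine image of $T$ is a set of integers of diameter at most $Cm$.*

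*Proof.* Scale time so that $\det\Lambda=1$. Every $\Delta(I)$ is then a positive integer, so $t_{i+k}-t_i\ge1$. Choose $I$ with evenly spread indices, including $1$ and $m$. Then $\Delta(I)\ge c(t_m-t_1)m^{\kappa-1}$, and so $t_m-t_1\le Cm$.

Consequently some $K+1$ consecutive instants $s_0<\dots<s_K$ span at most $C$. Their $K+1$ determinants are integers between $1$ and $C$. This gives $s_1-s_0\ge c$, and, by Cramer's rule, a relation $\sum_je_j\gamma(s_j)=0$ whose coefficients are these determinants up to sign. Change time so that $s_0=0$ and $s_1=1$. The diameter remains $O(m)$.

The $k$ equations $\sum_je_js_j^l=0$, $1\le l\le k$, in the $k$ unknowns $s_2,\dots,s_K$, have the nonsingular Jacobian $(le_js_j^{l-1})$ at our solution. By Bézout's theorem there are finitely many such solutions. Hence $(s_j)$ belongs to a finite list that depends only on $K$ and $L$.

We next show that all $t_i$ are rational. The span of the vectors $(t_i^l)_i\in\mathbb C^m$, $0\le l\le k$, has an integer basis, because $\gamma(T)\subset\Lambda$. It is therefore stable under every field automorphism $\tau$ of $\mathbb C$. So $\tau t_i=P(t_i)$ and $(\tau t_i)^k=Q(t_i)$ for polynomials $P,Q$ of degree at most $k$. Since $m>k^2$, we have $P^k=Q$, and $P$ is linear. It fixes $0$ and $1$, so $\tau t_i=t_i$ for every $\tau$. Hence $t_i\in\mathbb Q$.

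Finally, by Cramer's rule, each $\gamma(t_i)$ is a combination of $\gamma(s_0),\dots,\gamma(s_k)$ with coefficients in $e_K^{-1}\mathbb Z$. So the $t_i$ have a bounded common denominator, by which we multiply. ∎

The next lemma settles the competition described in the Introduction. The gain from a coarser lattice never makes up for the longer word.

**Lemma 5.** *There is an $\eta=\eta(K)>0$ with the following property. Let $m=|T|$ be large, let $\gamma(T)$ lie in a lattice of determinant one, and suppose $D(T)\le(1+\eta)D_m$. Then a translate of $T$ consists of integers and contains at least $m^{2/3}$ runs of $K$ consecutive integers.*

*Proof.* By the inequality of the arithmetic and geometric means,
$$A_l:=\frac1\kappa\sum_{0\le i<j\le k}\frac{t_{l+j}-t_{l+i}}{j-i}\ \ge\ \Delta(t_l,\dots,t_{l+k})^{1/\kappa}\ \ge\ 1.$$
Each $A_l$ is a weighted mean of $k$ consecutive gaps, with weights that do not depend on $l$. Therefore
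$$t_j-t_i\ge\sum_{l=i}^{j-k}A_l. \tag{6}$$

Call an index $i\le m-K^2-k$ *tight* if $A_l\le1+\epsilon$ for $i\le l\le i+K^2$, where $\epsilon=\epsilon(K)$ is small. If $\kappa$ positive numbers have product at least $1$ and mean at most $1+\epsilon$, they are all close to $1$. So for tight $i$, all gaps in the stretch $t_i,\dots,t_{i+K^2+k}$ are close to $1$.

Take any $K+1$ consecutive instants of this stretch. Their determinants are integers close to those of $0,\dots,K$, and hence equal to them. These values are $\binom Kj$. By Cramer's rule, the $K$-th difference of $l\mapsto\gamma(t_l)$ vanishes on the stretch. Thus $t_l$ and $t_l^k$ both agree with polynomials in $l$ of degree at most $k$, at more than $k^2$ points. It follows that $t_l$ is linear in $l$. Its slope is $1$, because $\Delta(t_i,\dots,t_{i+k})=1$.

Suppose that at least $m^{2/3}$ indices are tight. Translate one stretch onto the integers. The lattice then contains $\mathbb Z^K$ and has determinant one, so it equals $\mathbb Z^K$. Hence $T\subset\mathbb Z$, and each tight index starts a run.

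Otherwise (6) gives
$$t_j-t_i\ge(1+\eta)(j-i)-O(m^{2/3}),\qquad\eta=\frac{\epsilon}{K^2+1}.$$
By (5), $D(T)\ge((1+\eta)^{2\kappa}-o(1))D_m$, contrary to the hypothesis. ∎

### B. The effect of a skipped tick

Moving the last instant by one tick changes $g$ by a relative amount of order $n^{-2}$. This is smaller than the error in Lemma 3(a), so we compare derivatives instead.

**Lemma 6.** *Fix $L\ge1$. If $T$ is a set of $n$ integers, not consecutive, of diameter at most $Ln$, then $\Phi(T)\le(1-cn^{-2})\Phi_n$.*

*Proof.* The integers $d_i=t_i-i$ are nondecreasing. Translate $T$ so that $d_{\lceil n/2\rceil}=0$, and put $d=\sum|d_i|\ge1$. For $0\le\lambda\le1$ consider the clock with instants $s_i=i+\lambda d_i$. Its gaps are at least $1$ and its diameter is at most $Ln$. Hence $D$ is of order $n^{K^2}$ throughout.

By (5),
$$\frac{dD}{d\lambda}=2\sum_I\Delta(I)^2\sum_{\substack{s_i,s_j\in I\\ i<j}}\frac{d_j-d_i}{s_j-s_i},$$
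and every term is nonnegative. If $d_i>0$, complete $i$ by $k$ indices below $n/4$ that are pairwise at least $cn$ apart. If $d_i<0$, use indices above $3n/4$. In each case there are at least $cn^k$ choices, and each contributes at least $cn^{2\kappa-1}|d_i|$. No set is used more than $K$ times. So $dD/d\lambda\ge cn^{K^2-2}d$, and
$$\frac{dg}{d\lambda}\le-cn^{-2}d\,g. \tag{7}$$

Now write $P(t)=\theta\cdot\gamma(t)$ and $|P|^2=\sum P(s_i)^2$. Take $K$ blocks of $\lfloor n/(2K)\rfloor$ consecutive indices, separated by equally many indices. Each block contains an instant where $|P(s_i)|\le Cn^{-1/2}|P|$. Lagrange interpolation at these instants gives
$$|P(t)|+n|P'(t)|\le Cn^{-1/2}|P|,\qquad s_1\le t\le s_n.$$
The integrand of $\Phi-g$ is $\prod w(P(s_i))-\prod w_0(P(s_i))$, which is Lipschitz in $\lambda$. By (4), its derivative is bounded almost everywhere by
$$C\sum_i|d_i|\,|P'(s_i)|\Big(|P(s_i)|^3+|P(s_i)|\sum_jP(s_j)^4\Big)e^{-|P|^2}\le Cn^{-3}d\,(|P|^4+|P|^6)e^{-|P|^2}.$$
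The integral of this bound over $\theta$ is at most $Cn^{-3}d\,g$. Together with (7), this gives $d\Phi/d\lambda\le-cn^{-2}g_n$ almost everywhere. Integrate over $\lambda$, and use $g_n\ge\Phi_n$. ∎

### C. Proof of Theorem 2

The uniform clock is regular by Lemma 2. Its popular lattice is $\mathbb Z^K$, because $\gamma(t)$ modulo $M$ has period $k!M$. Also
$$\sum_{t=0}^{n-1}\gamma(t)=\Big(\binom n1,\dots,\binom nK\Big),$$
and by Lucas' theorem these entries are even for admissible $n$. For such $n$, Lemma 3(c) gives $2^{-n}N_K(n)=\Phi_n+\varepsilon_n$. It therefore suffices to prove that
$$p(T)\le(1-cn^{-2})\Phi_n \tag{8}$$
for every clock $T$ that is not equidistant.

There is a constant $C_1=C_1(K)$ such that
$$\Phi_n\ge(1-C_1/n)g_n,\qquad g_{n-h}\le(1+C_1h/n)g_n\quad(0\le h\le n/2). \tag{9}$$
In proving (8) we may assume that
$$p(T)\ge(1-n^{-2})\Phi_n. \tag{10}$$
Let $\delta>0$ be small in terms of $K$ only.

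*Step 1: most instants are integers.* By Lemmas 1 and 4, after an affine change of time, at least $(1-\delta)n$ instants are integers in an interval of length $O(n)$. Lemmas 2 and 3(b) give a subset $T'$ of these, of size $m\ge(1-2\delta)n$, and a lattice $\Lambda\subset\mathbb Z^K$ that contains $\gamma(T')$.

Contract time so that $\det\Lambda=1$. The product $\det\Lambda\cdot g(T')$ is unchanged, so
$$p(T)\le p(T')\le g(T')+\varepsilon_n.$$
By (9) and (10), $D(T')\le(1+o(1))D_n$. For small $\delta$ this is at most $(1+\eta)D_m$. By Lemma 5 we may assume that $T'\subset\mathbb Z\cap[-L_1n,L_1n]$ for a constant $L_1$, and that $T'$ contains at least $m^{2/3}$ runs of $K$ consecutive integers. For small $\delta$ we also have $g(T')\le g_m\le\frac32g_n$.

*Step 2: all instants are integers.* Suppose that $t\in T$ is not an integer. Then a subset sum over $T'\cup\{t\}$ determines the bit at $t$. So
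$$p(T)\le\tfrac12p(T')\le\tfrac34g_n+\varepsilon_n,$$
contrary to (10).

*Step 3: no instant is remote.* Let $L_2>L_1$ be a large constant. Put $T_1=T\cap[-L_2n,L_2n]$, $T_2=T\setminus T_1$, and $h=|T_2|\le2\delta n$. The family $\gamma(T_1)$ is $M$-regular for a fixed $M$. At least $\sqrt n$ of its runs start in the same class modulo $k!M$, so its popular lattice is $\mathbb Z^K$. By Lemma 3(c), $p(T)\le g(T_1)+\varepsilon_n$, and hence $D(T_1)\le2D_n$.

Suppose $h\ge1$. Put $G=G(T_1)$ and substitute $\theta=G^{-1/2}\xi/\pi$. Let $\mathbb E$ refer to the probability density in $\xi$ that is proportional to $W_{T_1}$. Lemma 3(c) and the inequality of the means give
$$p(T)\le\Phi(T_1)\cdot\frac1h\sum_{t\in T_2}\mathbb E|\cos(\xi\cdot z_t)|^h+\varepsilon_n,\qquad z_t=G^{-1/2}\gamma(t). \tag{11}$$

We have $W_{T_1}\le e^{-|\xi|^2/2}$ everywhere, and $W_{T_1}\ge1-|\xi|^2/2\ge1/2$ on the unit ball. So the density is at least $\frac12(2\pi)^{-K/2}$ on that ball. For any $z$, we have $|\sin(\xi\cdot z)|\ge c\min(1,|z|)$ on a fixed proportion of the ball. Since $|\cos u|^h\le e^{-(h/2)\sin^2u}$, it follows that
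$$\mathbb E|\cos(\xi\cdot z)|^h\le1-c_1\min(1,h|z|^2),$$
where $c_1$ depends on $K$ only, and not on $\delta$ or $L_2$.

The identity $D(T_1\cup\{t\})=D(T_1)(1+|z_t|^2)$ and (5) give, for $t\in T_2$,
$$|z_t|^2\ge\frac1{2D_n}\sum_{J\subset T',\ |J|=k}\Delta(J\cup\{t\})^2\ge c\,\frac{((L_2-L_1)n)^{2k}\,n^{k^2}}{n^{K^2}}=\frac{c(L_2-L_1)^{2k}}n.$$
Choose $L_2$ so that this is at least $1/(2\delta n)$. As $\Phi(T_1)\le g_{n-h}$, we obtain from (9) and (11)
$$p(T)\le\Big(1+\frac{C_1h}n\Big)\Big(1-\frac{c_1h}{2\delta n}\Big)g_n+\varepsilon_n.$$
For $\delta\le c_1/(6C_1)$, the right-hand side is at most $(1-2C_1/n)g_n+\varepsilon_n$. This contradicts (9) and (10).

*Step 4: conclusion.* We now have $T=T_1$, so $p(T)\le\Phi(T)+\varepsilon_n$ by Lemma 3(c). Lemma 6 gives (8). ∎

**Example.** Theorem 2 can fail for small admissible lengths. The sets $\{0,4,7,11\}$ and $\{1,2,9,10\}$ have equal sums of $l$-th powers for $0\le l\le3$. Their union is therefore a clock of length $8$ that carries a dc$^4$-balanced word. On the clock $\{0,\dots,7\}$, the only partition that is balanced to order three has the part $\{0,3,5,6\}$, and it is not balanced to order four. So $N_4(8)=0$.

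## V. Dc$^2$-balanced codes with free amplitudes

We now prove Theorem 3. The function $\Psi$ is continuously differentiable, and it vanishes for $R\le1$. Since $\varphi(b)/b$ has mean value $6/\pi^2$,
$$\lim_{R\to\infty}\Psi(R)=\frac6{\pi^2}\int_0^1(1-u^2)^{3/2}du=\frac9{8\pi}=0.3580\ldots.$$
On the other hand,
$$\Psi(\sqrt{40})=\frac{39^{3/2}+\frac12\,36^{3/2}+\frac23\,31^{3/2}+\frac12\,24^{3/2}+\frac45\,15^{3/2}+\frac13\,4^{3/2}}{1600}=0.35909\ldots.$$
So $\Psi$ attains its maximum $\Psi^*$ at a finite point $R^*$, and $c_*>2.438$.

### A. Upper bound

The vectors $v_i=a_i(1,t_i)$ are pairwise independent. We may assume $p(V)\ge n^{-2}$. Fix a small $\delta>0$. Lemmas 1, 2(b) and 3(b) give a subfamily $V'$ of size $m\ge(1-2\delta)n$, contained in a lattice $\Lambda$, with $p(V)\le\det\Lambda\cdot g(V')+\varepsilon_n$. Apply a linear map after which $\det\Lambda=1$ and $G(V')$ is a multiple of the identity. Then
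$$p(V)\le\frac4{\pi\sum_{v\in V'}|v|^2}+\varepsilon_n. \tag{12}$$

Each $v\in V'$ is an integer multiple of a primitive vector $u\in\Lambda$, and different members give different pairs $\pm u$. Hence, for every $s>0$,
$$\sum_{v\in V'}|v|^2\ge ms^2-\sum_{\pm u\text{ primitive}}(s^2-|u|^2)_+. \tag{13}$$

Let $\ell$ be the length of a shortest nonzero vector of $\Lambda$. By Minkowski's theorem, $\ell\le2$. After a rotation, the lattice consists of the points $(e\ell+b\beta,\ b/\ell)$ with $e,b\in\mathbb Z$, for some real $\beta$. Such a point is primitive when $\gcd(e,b)=1$.

Put $R=s\ell$. Row $b=0$ contributes at most $s^2$ to the last sum in (13). For $1\le b<R$, the function $f(y)=(s^2-b^2/\ell^2-y^2)_+$ is unimodal and at most $s^2$. Its sum over any progression of step $q\ell$ is therefore $(q\ell)^{-1}\int f+O(s^2)$. By Möbius inversion, row $b$ contributes
$$\frac{\varphi(b)}{b\ell}\cdot\frac43s^3\Big(1-\frac{b^2}{R^2}\Big)^{3/2}+O(s^2\tau(b)),$$
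where $\tau(b)$ is the number of divisors of $b$. For $s\ge2$ the total is $\frac43\Psi(R)s^4+O(s^3\log s)$, uniformly in $\Lambda$.

Taking $s^2=3m/(8\Psi^*)$ in (13), we find
$$\sum_{v\in V'}|v|^2\ge(1-o(1))\frac{3m^2}{16\Psi^*}.$$
By (12), $p(V)\le(c_*+o(1))m^{-2}$. As $\delta$ is arbitrary, the upper bound follows.

### B. Construction

Fix $R>1$. We send a pulse of amplitude $b$ at the instant $e/b$, for all integers $b,e$ with
$$1\le b<R,\qquad\gcd(b,e)=1,\qquad|e|\le L\sqrt{1-b^2/R^2}.$$
The corresponding vectors are $(b,e)$. Their number has bounded jumps as $L$ increases. So we can choose $L$ such that the number is $n-h$, with $2\le h\le C$.

We add $h$ further primitive vectors $(b,e)$ with $b\in\{1,2\}$ and $L<e<2L$. Such vectors represent all three nonzero classes modulo $2$, and every class is a sum of two nonzero classes. We can therefore arrange that the sum of all $n$ vectors lies in $2\mathbb Z^2$.

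The family $V$ is regular by Lemma 2(b). The classes of $(1,0)$ and $(1,1)$ are popular, so the popular lattice is $\mathbb Z^2$. By Lemma 3, the format has $(1+o(1))2^ng(V)$ codewords.

Put $\Sigma_j=\sum_{b<R}\frac{\varphi(b)}b(1-b^2/R^2)^{j/2}$. Then
$$n\sim2L\Sigma_1,\qquad\sum b^2\sim2LR^2(\Sigma_1-\Sigma_3),\qquad\sum e^2\sim\tfrac23L^3\Sigma_3,\qquad\sum be=O(L).$$
Hence
$$N_2(T,a)\sim\frac{4\sqrt3}\pi\cdot\frac{\Sigma_1^2}{R\sqrt{\Sigma_3(\Sigma_1-\Sigma_3)}}\cdot\frac{2^n}{n^2}. \tag{14}$$
We have $\Psi=\Sigma_3/R$ and $\Psi'=(3\Sigma_1-4\Sigma_3)/R^2$. At $R=R^*$ this gives $\Sigma_1=\frac43\Sigma_3$, and the constant in (14) equals $64\Psi^*/(3\pi)=c_*$. This proves Theorem 3. ∎

### C. Numerical values

Table I evaluates (14) for four values of $R$. The first row reproduces (1).

**Table I.** The constant in (14), and the asymptotic saving per codeword.

| $R^2$ | amplitude levels | constant | saving (bit) |
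|---:|---:|---:|---:|
| 4 | 1 | 2.205 | 0 |
| 7 | 2 | 2.397 | 0.120 |
| 14 | 3 | 2.430 | 0.140 |
| 40 | 6 | 2.438 | 0.145 |

As $R\to\infty$ the constant tends to $24/\pi^2=2.431\ldots$, so six levels do better than very many. We have not located $R^*$, and we do not claim that six levels are optimal. Since $\Psi\le3\pi/16$, we have $c_*\le4$, so the largest asymptotic saving is less than one bit.

## VI. Comparison with earlier work

For the uniform clock, Roth, Siegel and Vardy [2] gave bounds on $N_K(n)$, and Freiman and Litsyn [13] found its asymptotic size for fixed $K$. Theorem 1 shows that this order of magnitude bounds all formats.

For $K=2$ and equal amplitudes, the inequality $N_2(T)\le N_2(n)$ is a version of the Erdős–Moser problem. It follows, for every admissible $n$, from Stanley's Sperner theorem for partitions in a rectangle [14]. That argument uses only the order of the instants and one equation besides the weight. Theorem 2 extends the inequality to any fixed number of power sums, for large $n$, and identifies the maximizers. The Example shows that no extension to all orders and all admissible lengths exists.

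Nguyen [15] treated the single equation of Erdős and Moser by combining the inverse theorem of [5] with Fourier analysis, and we have followed that general plan. Energy bounds for arbitrary finite subsets of the parabola were obtained by Mudgal [16] and, in nearly optimal form, by Cushman, Demeter and Wu [17]. They can replace the decoupling step of Lemma 1 when $K=3$ and the amplitudes are equal, but they do not give the constant or the extremal clock.

The proof of Theorem 3 also gives the sharp asymptotic constant in the Littlewood–Offord problem for pairwise independent vectors in the plane, since every such family is a format up to signs and a linear map. We know of no earlier determination of that constant.

## VII. Conclusions

For a spectral null of fixed order $K\ge2$, no choice of instants and amplitudes brings the redundancy below $\frac{K^2}2\log_2n-O(1)$. With equal amplitudes and large admissible $n$, the uniform clock is the unique optimum, up to an affine change of time. For dc$^2$-balanced codes with free amplitudes, pulses placed at reduced fractions, with amplitudes equal to their denominators, are asymptotically optimal. For large $n$ they give over ten percent more codewords than the usual code.
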